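\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Tc}{\mathcal T}
\newcommand{\wlth}{\mathfrak w}
\newcommand{\Wlth}{\mathfrak W}
\newcommand{\veps}{\varepsilon}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Var}{\mathrm{Var}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the size of optimal portfolios for a power utility and price dependent stochastic volatilities: one risky asset versus two}
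\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the incomplete diffusion markets of Aktar and Taflin, in which the coefficients of $n$ risky assets depend on time, on the prices and on a $d$-dimensional exogenous factor $y$. The asset coefficients are assumed $C^1$, bounded and uniformly elliptic. The factor has unit diffusion matrix and a $C^1$ Lipschitz drift. For power utility, we determine how far the assumption that the volatility has a bounded derivative can be weakened.

For $n=1$ it can be dropped: the optimal portfolio is bounded by a constant which depends neither on the derivatives of the asset coefficients nor on $d$. For $n\geq2$, a nondecreasing bound $Cg(|y|)$ on the derivative guarantees an optimal portfolio in the admissible class of Aktar and Taflin if and only if $g(r)\leq r^{1+o(1)}$.

Without such a bound the optimal feedback portfolio remains square integrable, but for each $p>2$ there is a smooth market with two assets in which it is not $p$-integrable.
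\end{abstract}

\section{Introduction}

Since Merton \cite{Merton}, optimal portfolios in Markovian markets have been computed from derivatives of the value function. For a power utility the value function has the form $\wlth^ae^{-u}/a$, and the optimal portfolio is an affine function of the gradient of $u$. The size of this gradient decides whether the portfolio is admissible.

This article determines which bounds on the derivative of the volatility are needed to control that gradient, in the following markets.
\begin{itemize}
\item \textbf{Financial Market (FM)}\\
A bank account with zero interest and $n$ risky assets are traded. An autonomous diffusion $Y$ in $\R^d$ describes exogenous factors. The drift and the volatility $\sigma$ of the log-prices $X$ are bounded functions of time and of $Z=(X,Y)$, and $Z$ is uniformly elliptic.
\end{itemize}
We write \textbf{(OPP)} for the unconstrained maximization of the expected power utility of terminal wealth.

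Classical solutions of \textbf{(OPP)} were obtained by Zariphopoulou \cite{Zar} and Pham \cite{Pham} for coefficients independent of the prices. Aktar and Taflin \cite{AT} allowed dependence on time and prices, so that $\sigma$ enters the principal part of the equation for $u$. Assuming among other things that $\sigma_z$ is bounded, they state the estimate $|u_z|\leq C(1+|y|)$ and deduce that an admissible optimal portfolio exists. Their hypotheses are the same for all $n$. More general factor models are studied in \cite{Zaw}. Without any regularity, the BSDE method of Hu, Imkeller and M\"uller \cite{HIM} gives an optimal portfolio in a larger class, with a BMO estimate but no pointwise bound.

We show that one asset and two assets behave differently. For $n=1$ the optimal portfolio is bounded, however fast the coefficients oscillate, and the bound does not depend on the number of factors (Theorem \ref{thm:one}). Uniformity in $d$ is of interest because \cite{AT} is motivated by forward variance models, which have infinitely many factors. For $n\geq2$, the derivative $\sigma_z$ may grow like $|y|^{1+o(1)}$ and no faster (Theorem \ref{thm:iff}). Theorem \ref{thm:lower} gives quantitative lower bounds, one of them within the hypotheses of \cite{AT}. It also shows that, with many assets, failure occurs for volatilities within $O(n^{-1/2})$ of a constant.

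The closest analytic results concern linear equations in nondivergence form. Their solutions satisfy a H\"older estimate which uses only ellipticity \cite{KS}. Safonov \cite{Saf} showed that the exponent can be arbitrarily small for elliptic equations in $\R^3$, and Silvestre \cite{Sil} did so for parabolic equations in $\R^2$. Thus the failure of Lipschitz estimates in the plane is known for linear equations. For \textbf{(OPP)} more is needed: the market itself must produce the singularity, and the prices must visit it with sufficient probability.

Our examples have uncorrelated assets with a common volatility, which is low inside an hourglass-shaped region of space-time and high outside. The first half of the hourglass carries the prices to its neck. The second half keeps paths which start inside apart from paths which start outside. This is possible because Brownian motion avoids points when $n\geq2$. We estimate the relevant probabilities by eigenvalues, as Breiman did for square root boundaries \cite{Bre}. That a variable volatility can concentrate a martingale goes back to McNamara \cite{McN}.

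For $n=1$ we differentiate the equation with respect to the price, which puts it in divergence form. Without factors this device is classical, cf.\ Kruzhkov \cite{Kru}. The De Giorgi--Nash--Moser theory would then give constants depending on $d$. We prove instead a weak Harnack inequality which is independent of $d$, using the time dependent exponents of Gross and Davies \cite{Gross,Davies} and the local inequalities of Bakry--\'Emery theory \cite{BGL}.

Section \ref{sec:model} states the results, and Section \ref{sec:hjb} collects what follows from classical theory. Sections \ref{sec:one} and \ref{sec:two} treat $n=1$ and $n\geq2$. The linear estimate which is uniform in $d$ is proved in Appendix \ref{app}.

\medskip\noindent\textbf{Notations:}\\
Points of $E=\R^n\times\R^d$ are written $z=(x,y)$. Vectors carry the Euclidean norm and matrices the operator norm. The transpose of $A$ is $A'$, and $\mathbf 1=(1,\dots,1)$. The subscripts $t,x,y,z$ on a function denote derivatives, and $\nabla=\nabla_z$. We write $\|f\|$, $\Lip(f)$ and $[f]_\alpha$ for the supremum norm, the Lipschitz constant and the $\alpha$-H\"older seminorm. Functions in $C_b^\infty$ are bounded together with all their derivatives. The positive constants $c,C$ may change from line to line.

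\section{The mathematical model and main results}\label{sec:model}

Let $\tilde W=(B,W)$ be a standard Brownian motion in $\R^m\times\R^d$ on $[0,T]$, with its completed filtration $(\Fc_t)$. The prices are $e^{X^i}$, $1\leq i\leq n$, where
\begin{equation}\label{sde}
\begin{split}
dX_t&=\tilde\mu_1(t,Z_t)\,dt+\sigma_1(t,Z_t)\,dB_t+\sigma_2(t,Z_t)\,dW_t,\\
dY_t&=\mu_2(t,Y_t)\,dt+dW_t,
\end{split}
\end{equation}
and $Z_0\in E$. Put
\[
\sigma=(\sigma_1\ \ \sigma_2),\qquad
\Sigma=\begin{pmatrix}\sigma_1&\sigma_2\\0&\mathrm I\end{pmatrix},\qquad
M_1=\sigma_1\sigma_1',\qquad M=\sigma\sigma'.
\]
The mean rates of return are $\mu_1^i=\tilde\mu_1^i+\frac12M^{ii}$. The following condition is assumed throughout.

\begin{condition}\label{c1}\
\begin{itemize}
\item[\ref{c1}$_1)$] The functions $\mu_1$, $\sigma$ and $\mu_2$ are $C^1$, and $\nabla_y\mu_2$ is bounded.
\item[\ref{c1}$_2)$] There is $K\geq1$ such that, everywhere and for all $q\in\R^d$,
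\[
|\mu_1|\leq K,\qquad K^{-1}\mathrm I\leq M_1\leq M\leq K\mathrm I,\qquad q\cdot(\nabla_y\mu_2)q\leq K|q|^2 .
\]
\end{itemize}
\end{condition}

The system (\ref{sde}) then has a unique strong solution. The last inequality is one-sided, so $K$ does not limit the speed of mean reversion of the factors. The condition under study involves a nondecreasing function $g:[0,\infty)\to[1,\infty)$.

\begin{condition}\label{c2}
There is $C$ such that $|\sigma_z(t,z)|\leq Cg(|y|)$ on $[0,T]\times E$.
\end{condition}

\begin{remark}
The hypotheses of \cite[Theorem 2.4]{AT} imply Condition \ref{c1}, and Condition \ref{c2} with $g=1$. We do not use the estimates of \cite{AT}. They rest on \cite[Lemma A.1]{AT}, whose formula omits the derivative of the stochastic flow; it fails, for instance, for $dZ=Z\,dW$ and the running cost $z^2$. The results below contain an independent proof of \cite[Theorem 2.4]{AT}.
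\end{remark}

Fix $a\in(-\infty,1)\setminus\{0\}$. A progressively measurable process $\pi$ of fractions of wealth generates the wealth $d\Wlth=\Wlth\,\pi'(\mu_1\,dt+\sigma\,d\tilde W)$. As in \cite{Pham,AT}, it belongs to the admissible class $\Ac$ if
\begin{equation}\label{adm}
\sup_t\E\big[\exp(\veps|\sigma(t,Z_t)'\pi_t|^2)\big]<\infty\quad\text{for some }\veps>0 .
\end{equation}
The value function is
\[
v(t,\wlth,z)=\sup_{\pi\in\Ac}\E\big[\Wlth_T^a/a\,\big|\,\Wlth_t=\wlth,\ Z_t=z\big].
\]
The next statement follows from standard arguments. It reduces \textbf{(OPP)} to the size of one process.

\begin{prop}\label{prop:ver}
Under Condition \ref{c1}, $v=\wlth^ae^{-u}/a$ for a bounded function $u\in C^{1,2}([0,T]\times E)$. The feedback portfolio
\begin{equation}\label{pihat}
\hat\pi_t=\frac1{1-a}\big(M^{-1}(\mu_1-Mu_x-\sigma_2u_y)\big)(t,Z_t)
\end{equation}
satisfies $\E\int_0^T|\hat\pi_t|^2dt<\infty$. A control $\pi\in\Ac$ is optimal if and only if $\pi=\hat\pi$, $dt\,d\PP$-a.e.
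\end{prop}

We can now state the main results.

\begin{theorem}\label{thm:one}
Let $n=1$ and assume Condition \ref{c1}. Then $|u_z|\leq C$ and $|\hat\pi|\leq C$, where $C$ depends only on $K$, $a$ and $T$. In particular $\hat\pi\in\Ac$.
\end{theorem}

\begin{theorem}\label{thm:iff}
Fix $n\geq2$, $d\geq1$, $a$, $T$ and $g$. The following are equivalent.
\begin{itemize}
\item[(a)] Every market satisfying Conditions \ref{c1} and \ref{c2} has, for every $Z_0$, an optimal control in $\Ac$.
\item[(b)] $\limsup_{r\to\infty}\ln g(r)/\ln r\leq1$.
\end{itemize}
\end{theorem}

All our examples have $m=n$, $Z_0=0$ and
\begin{equation}\label{iso}
\sigma_1=\sqrt V\,\mathrm I,\qquad\sigma_2=0,\qquad\mu_1=\tfrac{1-a}2V\mathbf 1,\qquad\mu_2=0,
\end{equation}
where $V(t,z)$ is a scalar $C^\infty$ function with $0<\inf V\leq V\leq1$. Such markets satisfy Condition \ref{c1}.

\begin{theorem}\label{thm:lower}
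Fix $d\geq1$, $a$ and $T$.
\begin{enumerate}
\item Let $n\geq2$ and $0<\beta<1$. There is $c>0$ such that, for every large $L$, some market (\ref{iso}) with $V\in C^\infty_b$ satisfies
\[
V\geq c,\qquad|\sigma_z|\leq L,\qquad\sup_{t,x}|u_x(t,x,0)|\geq cL^{\beta}.
\]
These markets satisfy all the hypotheses of \cite{AT}.
\item Let $n=2$ and $p>0$. There is a market (\ref{iso}) in which
\[
\sup_t\E|\hat\pi_t|^p=\infty\qquad\text{and}\qquad\E\int_0^T|\hat\pi_t|^{2+p}\,dt=\infty .
\]
\item Let $\gamma>1$. There is $C_\gamma$ such that, for each $n>C_\gamma^2$, some market (\ref{iso}) with $1-C_\gamma/\sqrt n\leq\sqrt V\leq1$ satisfies Condition \ref{c2} with $g(r)=(1+r)^\gamma$ and has no optimal control in $\Ac$.
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $n$, the lower bound of $V$ in the examples depends on $g$, $\beta$ or $p$. In point 1 this is unavoidable, since Lemma \ref{lem:local} gives $|u_z|\leq CL^{1-\alpha}$ with $\alpha>0$ depending on the ellipticity. Non-existence refers to the class $\Ac$; the portfolio $\hat\pi$ attains the value $v$ even when it is not admissible.
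\end{remark}

\section{The semi-linear HJB equation}\label{sec:hjb}

Let $\Lc=\frac12\trace(\Sigma\Sigma'\nabla^2)+\mu_2\cdot\nabla_y$. With $v=\wlth^ae^{-u}/a$, the HJB equation becomes
\begin{equation}\label{hjb}
u_t+\Lc u=H(t,z,u_z),\qquad u(T,\cdot)=0,
\end{equation}
where, for $\zeta=(\zeta^1,\zeta^2)\in E$,
\[
H(t,z,\zeta)=\frac12|\Sigma'\zeta|^2-\tilde\mu_1\cdot\zeta^1+\frac a{2(1-a)}\big|M^{-1/2}(\mu_1-M\zeta^1-\sigma_2\zeta^2)\big|^2 .
\]
Since $\Sigma'\zeta=(\sigma_1'\zeta^1,\sigma_2'\zeta^1+\zeta^2)$, Condition \ref{c1} gives
\begin{equation}\label{struct}
c_0|\zeta|^2\leq|\Sigma'\zeta|^2\leq c_0^{-1}|\zeta|^2,\qquad|H|\leq C(1+|\zeta|^2),\qquad|H_\zeta|\leq C(1+|\zeta|).
\end{equation}
Here $c_0\in(0,1]$ depends only on $K$, and $C$ only on $K,a,n$.

We quote two classical interior estimates. The first is the Krylov--Safonov estimate with quadratic gradient growth \cite{KS,LU}. For the second, see \cite[Ch.~V, Theorem 3.1]{LSU}. Let $Q_r=[0,r^2]\times\{|z|\leq r\}$.

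\begin{lemma}\label{lem:classical}
Let $A$ be a symmetric matrix function on $Q_2$ with $\Lambda^{-1}\mathrm I\leq A\leq\Lambda\mathrm I$. Let $\phi$ be continuous on $Q_2$, with bounded weak derivatives $\phi_t,\phi_{zz}$, and suppose that
\[
|\phi|\leq\Lambda,\qquad|\phi_t+\trace(A\phi_{zz})|\leq\Lambda(1+|\phi_z|^2)\quad\text{a.e.}
\]
There are $\alpha\in(0,1)$ and $C$, depending only on $\Lambda$ and $\dim E$, such that
\begin{itemize}
\item[(i)] $|\phi-\phi(0,0)|\leq Cr^\alpha$ on $Q_r$, for $r\leq2$;
\item[(ii)] if also $|A_z|\leq\Lambda$, then $|\phi_z(0,0)|\leq C$.
\end{itemize}
\end{lemma}

To apply the lemma near the terminal time, we extend solutions of (\ref{hjb}) by zero and freeze the coefficients for $t>T$.

Call a market \emph{regular} if its coefficients are in $C_b^\infty$. In that case (\ref{hjb}) has a solution in $C_b^\infty$, by \cite[Ch.~V, Theorem 8.1]{LSU} and the Schauder estimates. The maximum principle gives
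\begin{equation}\label{sup}
|u(t,z)|\leq(T-t)\|H(\cdot,\cdot,0)\| .
\end{equation}

\begin{lemma}\label{lem:exist}
Under Condition \ref{c1}, equation (\ref{hjb}) has a solution $u\in C^{1,2}([0,T]\times E)$ satisfying (\ref{sup}). It is a limit, locally in $C^{1,2}$, of solutions for regular markets which satisfy Condition \ref{c1} with the constant $K+1$.
\end{lemma}

\begin{proof}
Compose $\mu_1$ and $\sigma$ with the projection onto $\{|z|\leq j\}$. Multiply $\mu_2$ by $\chi(j^{-1}\ln(1+|y|^2))$, where $0\leq\chi\leq1$ is a smooth cut-off equal to $1$ near $0$. As $\mu_2$ grows at most linearly, this increases the one-sided bound on $\nabla_y\mu_2$ by $O(1/j)$. Mollification at a small enough scale now gives, for large $j$, regular markets with the constant $K+1$.

Their coefficients converge locally uniformly and have locally uniformly bounded first derivatives. By (\ref{sup}) and Lemma \ref{lem:classical}(ii), the solutions have locally uniformly bounded gradients. The local $W^{1,2}_p$ and Schauder estimates, which hold up to $t=T$, give a subsequence converging locally in $C^{1,2}$.
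\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ver}]
Take $u$ from Lemma \ref{lem:exist}. We write the proof for the initial time $0$. By (\ref{struct}), for large $\lambda$ the bounded process $e^{\lambda u(t,Z_t)}$ has drift at least $c|u_z|^2-C$. Hence
\begin{equation}\label{bmo}
\E\Big[\int_\tau^T\big(|u_z(t,Z_t)|^2+|\hat\pi_t|^2\big)dt\,\Big|\,\Fc_\tau\Big]\leq C
\end{equation}
for all stopping times $\tau$. For $G_t^\pi=\Wlth_t^ae^{-u(t,Z_t)}$, It\^o's formula gives
\begin{equation}\label{ito}
\frac{dG^\pi}{G^\pi}=(a\sigma'\pi-\Sigma'u_z)\cdot d\tilde W-\frac{a(1-a)}2|\sigma'(\pi-\hat\pi)|^2dt .
\end{equation}
By (\ref{bmo}), $G^{\hat\pi}/G_0$ is the stochastic exponential of a BMO martingale, and so is a uniformly integrable martingale \cite[Theorem 2.3]{Kaz}. Thus $\hat\pi$ has expected utility $G_0/a$. Let $\tau_j$ be the exit time of $Z$ from $\{|z|<j\}$, capped at $T$. The bounded controls $\hat\pi1_{[0,\tau_j]}$ have expected utilities $\E[G^{\hat\pi}_{\tau_j}e^{u(\tau_j,Z_{\tau_j})}]/a$, which tend to $G_0/a$. So $v\geq G_0/a$.

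It remains to show that $\E G_T^\pi/a\leq G_0/a$ for $\pi\in\Ac$, with equality only if the drift in (\ref{ito}) vanishes. For $a>0$ this follows by localization and Fatou's lemma.

For $a<0$ we may assume that $\E\Wlth_T^a<\infty$. Let $\xi$ be the stochastic exponential of $-\int\sigma'M^{-1}\mu_1\cdot d\tilde W$, whose integrand is bounded. Then $\xi\Wlth$ is a supermartingale. With $q=a/(a-1)\in(0,1)$, H\"older's inequality gives
\[
c\leq\E[(\xi_T/\xi_\tau)^q\,|\,\Fc_\tau]\leq\E[(\Wlth_T/\Wlth_\tau)^a\,|\,\Fc_\tau]^{1-q}.
\]
Therefore $G_\tau^\pi\leq C\E[\Wlth_T^a|\Fc_\tau]$. The local submartingale $G^\pi$ is of class (D), and the claim follows.
\end{proof}

\begin{lemma}\label{lem:local}
Assume Condition \ref{c1}. Given $(t,z)$, let $\bar y$ solve $d\bar y/ds=\mu_2(s,\bar y)$ with $\bar y(t)=y$, and put $\bar z=(x,\bar y)$. Suppose that $L\geq1$ and that $|\sigma_z(s,z')|\leq L$ whenever $t\leq s\leq t+4$ and $|z'-\bar z(s)|\leq2$. Then
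\[
|u_z(t,z)|\leq CL^{1-\alpha},
\]
where $\alpha\in(0,1)$ and $C$ depend only on $K,a,T,n,d$ and $\|\nabla_y\mu_2\|$.
\end{lemma}

\begin{proof}
Let $\phi(s,z')=u(t+s,\bar z(t+s)+z')$. In this moving frame the drift is bounded on $Q_2$ by $2\|\nabla_y\mu_2\|$, so Lemma \ref{lem:classical}(i) applies to $\phi$. Hence $L^\alpha(\phi(s/L^2,z'/L)-\phi(0,0))$ is bounded on $Q_2$. This function satisfies the hypotheses of Lemma \ref{lem:classical}(ii) with a constant independent of $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}, (b)$\Rightarrow$(a)]
By Gr\"onwall's inequality, $|\bar y(s)|+2\leq C(1+|y|)$ in Lemma \ref{lem:local}. Together with (b), this gives
\[
|u_z(t,z)|\leq Cg\big(C(1+|y|)\big)^{1-\alpha}\leq C(1+|y|).
\]
Also $|Y_t|\leq C(1+\sup_s|W_s|)$. So $\hat\pi$ satisfies (\ref{adm}).
\end{proof}

\section{One risky asset}\label{sec:one}

This section proves Theorem \ref{thm:one}. By Lemma \ref{lem:exist} we may assume that the market is regular. All constants depend only on $K,a,T$. Let $P_{t,s}$ be the transition operators of the diffusion generated by $\Lc$. The following estimate is proved in Appendix \ref{app}.

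\begin{prop}\label{prop:lin}
In a regular market with $n=1$ which satisfies Condition \ref{c1}, we have for $0\leq t<s\leq T$ and bounded continuous $f$
\[
\Lip(P_{t,s}f)\leq C\min\big\{\Lip(f),\ (s-t)^{-1/2}\|f\|\big\},\qquad C=C(K,T).
\]
\end{prop}

Since $H$ is quadratic, Duhamel's formula alone would bound $u_z$ only for short horizons. We first need a modulus of continuity which does not depend on $d$.

\begin{lemma}\label{lem:mod}
For each $\veps>0$ there is $\Lambda_\veps$, depending only on $\veps,K,a,T$, such that $|u(t,z)-u(t,z')|\leq\veps+\Lambda_\veps|z-z'|$ for all $t,z,z'$.
\end{lemma}

\begin{proof}
Put $\eta=-\Sigma'(\Sigma\Sigma')^{-1}\int_0^1H_\zeta(t,z,\lambda u_z)\,d\lambda$. Then $\eta\in C_b^\infty$, $|\eta|\leq C(1+|u_z|)$, and
\[
u_t+\Lc u+\Sigma\eta\cdot u_z=H(t,z,0).
\]
Let $\bar Z$ and $\bar Z'$ solve $d\bar Z=(0,\mu_2)\,ds+\Sigma\,(d\tilde W+\eta\,ds)$ with the same noise, starting from $z$ and $z'$ at time $t$. Write $\eta_s$ and $\eta'_s$ for the values of $\eta$ along them. The process $u(s,\bar Z_s)$ is bounded and has bounded drift. By It\^o's isometry and (\ref{struct}),
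\begin{equation}\label{energy}
\E\int_t^T(|\eta_s|^2+|\eta_s'|^2)\,ds\leq C .
\end{equation}
Consequently each price component moves by at most $C\sqrt{s-t}$ in $L^1$. In the difference of the factor components the noise cancels, and
$\frac d{ds}|\bar Y-\bar Y'|\leq K|\bar Y-\bar Y'|+|\eta_s|+|\eta_s'|$. Hence
\begin{equation}\label{sync}
\E|\bar Z_s-\bar Z_s'|\leq C\big(|z-z'|+\sqrt{s-t}\big).
\end{equation}

Let $N\geq2$ be an integer and $|z-z'|\leq r$. We claim that
\begin{equation}\label{mod}
|u(t,z)-u(t,z')|\leq C(N^{-1/2}+N^{2N}r^2).
\end{equation}
Put $t_j=t+N^{2j}r^2$ for $0\leq j\leq N$. If $t_N>T$, then (\ref{mod}) follows from (\ref{sup}). Otherwise some interval $[t_j,t_{j+1}]$ contributes at most $C/N$ to (\ref{energy}). Removing the drift $\Sigma\eta$ on this interval costs a relative entropy of at most $C/N$, by Girsanov's theorem. By Pinsker's inequality it changes the laws of $\bar Z_{t_{j+1}}$ and $\bar Z'_{t_{j+1}}$ by at most $CN^{-1/2}$ in total variation. So $f=P_{t_j,t_{j+1}}u(t_{j+1},\cdot)$ satisfies
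\[
|u(t,z)-\E f(\bar Z_{t_j})|+|u(t,z')-\E f(\bar Z'_{t_j})|\leq C(N^{-1/2}+N^{2N}r^2).
\]
Proposition \ref{prop:lin} gives $\Lip(f)\leq C/(N^{j+1}r)$, and (\ref{sync}) gives $\E|\bar Z_{t_j}-\bar Z'_{t_j}|\leq CN^jr$. This proves (\ref{mod}).

Choose $N$, and then $r$, so that the right side of (\ref{mod}) is at most $\veps$. For $|z-z'|>r$ use (\ref{sup}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
By Lemma \ref{lem:mod}, $u(s,\cdot)$ is within $\veps$ of the $\Lambda_\veps$-Lipschitz function $\inf_{z'}(u(s,z')+\Lambda_\veps|\cdot-z'|)$. The number $G=\|u_z\|$ is finite, and we may assume that $G\geq1$. For $\tau>0$ and $s=\min(t+\tau,T)$,
\[
u(t,\cdot)=P_{t,s}u(s,\cdot)-\int_t^sP_{t,r}H(r,\cdot,u_z(r,\cdot))\,dr .
\]
The first term vanishes if $s=T$. In both cases Proposition \ref{prop:lin} applies, and we obtain
\[
G\leq C_*\big(\veps\tau^{-1/2}+\Lambda_\veps+\tau^{1/2}G^2\big),\qquad C_*=C_*(K,a,T).
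\]
Take $\tau^{1/2}=1/(4C_*G)$ and $\veps=1/(16C_*^2)$. Then $G\leq G/2+C_*\Lambda_\veps$, which bounds $G$. The bound on $\hat\pi$ follows from (\ref{pihat}).
\end{proof}

\section{Two or more risky assets}\label{sec:two}

This section proves Theorem \ref{thm:lower} and the remaining implication of Theorem \ref{thm:iff}. In a market (\ref{iso}) we have $\hat\pi=\frac12\mathbf 1-u_x/(1-a)$, and (\ref{hjb}) reads
\begin{equation}\label{hjbiso}
u_t+\frac V2\Delta_xu+\frac12\Delta_yu=\frac V{2(1-a)}|u_x|^2+\frac12|u_y|^2+\frac{a(1-a)n}8V .
\end{equation}

A \emph{profile} consists of numbers $0<r_-<r_+$ and $0<s_0<r_-/r_+$, together with a smooth nondecreasing function $\psi$ such that
\[
\psi=s_0^2\ \text{ on }[0,s_0r_+],\qquad\psi=1\ \text{ on }[r_-,\infty).
\]
Fix a smooth function $\varrho\geq1/2$ on $\R$ with $\varrho(s)=\sqrt{|s|}$ for $|s|\geq1$. For $t_*=T/2$ and $0<\veps\leq1$, define
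\begin{equation}\label{hour}
V^\veps(t,x)=\psi\Big(\frac{|x|}{\rho^\veps(t)}\Big),\qquad\rho^\veps(t)=\veps\varrho\Big(\frac{t-t_*}{\veps^2}\Big),\qquad\Tc^\veps=[t_*+\veps^2,t_*+2\veps^2].
\end{equation}
Then $\rho^\veps(t)=\sqrt{|t-t_*|}$ for $|t-t_*|\geq\veps^2$. So the region of low volatility is an hourglass whose neck has width of order $\veps$. Since $\rho^\veps\geq\veps/2$ and $\partial_\veps\rho^\veps$ is bounded,
\begin{equation}\label{dV}
|\nabla_xV^\veps|+|\partial_\veps V^\veps|\leq C/\veps .
\end{equation}
In this section constants may depend on $n,d,a,T$ and on the profile, but not on $\veps$.

We attach two principal Dirichlet eigenvalues to a profile:
\begin{align*}
\lambda&\quad\text{for}\quad-\tfrac12\Delta+\tfrac12\xi\cdot\nabla\quad\text{on the shell }\ \mathcal S=\{r_-<|\xi|<r_+\}\subset\R^n,\\
\lambda'&\quad\text{for}\quad-\tfrac12\psi(|\xi|)\Delta-\tfrac12\xi\cdot\nabla\quad\text{on the ball }\ \{|\xi|<2\sqrt n\}.
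\end{align*}
If $\varphi$ is the positive eigenfunction for $\lambda$, the associated diffusion started at $\xi$ stays in $\mathcal S$ for a time $s$ with probability at least $e^{-\lambda s}\varphi(\xi)/\|\varphi\|$. The same holds for $\lambda'$ and the ball. Put
\[
\theta=4\lambda,\qquad\theta'=4\lambda'+2n\theta .
\]

\begin{lemma}\label{lem:eig}\
\begin{enumerate}
\item For $n\geq2$ there are profiles with $\theta$ arbitrarily small. For $n=2$ there are profiles with both $\theta$ and $\theta'$ arbitrarily small.
\item For $b\geq2$ and $n>25b^2$ there is a profile with $s_0=1-5b/\sqrt n$ and $\theta\leq4/b^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ be a standard Gaussian vector in $\R^n$. Then $\lambda$ is the infimum of $\frac12\E|\nabla\varphi(\xi)|^2/\E\varphi(\xi)^2$ over Lipschitz functions vanishing outside $\mathcal S$.

1. Take $r_-=2\delta$, $r_+=1/\delta$ and $s_0=\delta^2$, with $\delta<1/2$. For $n\geq2$ a point has zero capacity. Hence the constant $1$ is a limit, in the Gaussian $H^1$ norm, of smooth functions with compact support in $\R^n\setminus\{0\}$. So $\lambda\to0$ as $\delta\to0$.

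Now let $n=2$ and $\Psi(r)=\int_0^rs\,\psi(s)^{-1}ds$. The Rayleigh quotient for $\lambda'$ is
\[
\frac12\int|\nabla\varphi|^2e^{\Psi(|\xi|)}d\xi\ \Big/\int\varphi^2\,\psi(|\xi|)^{-1}e^{\Psi(|\xi|)}d\xi .
\]
Take $\varphi=1$ for $|\xi|\leq2\delta$, $\varphi=\ln|\xi|/\ln(2\delta)$ for $2\delta\leq|\xi|\leq1$, and $\varphi=0$ otherwise. Since $\Psi(1)\leq\Psi(2\delta)+1/2$, the numerator is at most $\pi e^{\Psi(2\delta)+1/2}/|\ln(2\delta)|$. Since $\Psi(2\delta)\geq1/(2\delta^2)\geq2$, the denominator is at least
\[
2\pi\int_0^{2\delta}\Psi'e^\Psi dr=2\pi(e^{\Psi(2\delta)}-1)\geq\pi e^{\Psi(2\delta)} .
\]
Therefore $\lambda'\leq2/|\ln(2\delta)|\to0$.

2. Take $r_\pm=\sqrt n\pm2b$. Then $s_0r_+<\sqrt n-3b<r_-$. Let $\varphi$ be the radial function which equals $1$ where $||\xi|-\sqrt n|\leq b$, vanishes outside $\mathcal S$, and is affine in $|\xi|$ in between. We have $\E(|\xi|-\sqrt n)^2\leq\E(|\xi|^2-n)^2/n=2$, so $\E\varphi^2\geq1/2$. As $|\nabla\varphi|\leq1/b$, we get $\lambda\leq1/b^2$.
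\end{proof}

Let $u^\veps(t,x)$ be the solution of (\ref{hjbiso}) for the regular market $V=V^\veps$. The next lemma describes the two halves of the hourglass.

\begin{lemma}\label{lem:hour}
For small $\veps$ and $t\in\Tc^\veps$, the following hold.
\begin{enumerate}
\item If $|x|=\frac12(r_-+r_+)\sqrt{t-t_*}$, then $|u^\veps(t,x)-u^\veps(t,s_0x)|\geq c\veps^\theta$.
\item Let $dX=\sqrt{V^\veps(s,X)}\,dB$ start at time $t_*/2$ from a point of norm at most $\sqrt{nt_*}$. Then the density of $X_t$ is at least $c\veps^{2\lambda'-n}$ on $\{|x|\leq2r_+\veps\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The function $h=e^{-u^\veps/(1-a)}$ solves $h_t+\frac12V^\veps\Delta h+\frac{an}8V^\veps h=0$. Hence
\[
h(t,x)=\E\exp\Big(\frac{an}8\int_t^TV^\veps(s,X_s)\,ds\Big),\qquad dX=\sqrt{V^\veps}\,dB,\quad X_t=x .
\]
By rotation invariance $|X|$ is a continuous strong Markov process. Start two independent copies of it from $s_0|x|$ and $|x|$, and merge them when they meet. They remain ordered. Since $\psi$ is nondecreasing, the two integrals of $V^\veps$ are ordered too.

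Consider the event that the outer copy divided by $\sqrt{s-t_*}$, and the inner copy divided by $s_0\sqrt{s-t_*}$, both stay in $(r_-,r_+)$ up to time $T$. Until one of them exits, the copies do not meet and have the constant volatilities $1$ and $s_0$. In the time variable $\ln(s-t_*)$, the two quotients are then the norms of independent diffusions with generator $\frac12\Delta-\frac12\xi\cdot\nabla$. They must stay in the shell for a time at most $\ln(t_*/\veps^2)$. So the event has probability at least $c\veps^{4\lambda}$.

On this event the two integrals differ by $(1-s_0^2)(T-t)\geq c$. Thus $|h(t,x)-h(t,s_0x)|\geq c\veps^\theta$. The claim follows, since $c\leq h\leq C$.

2. On $[t_*/2,t_*-\veps^2]$ consider $\xi=X_s/\sqrt{t_*-s}$. In the time variable $-\ln(t_*-s)$ it has the generator $\frac12\psi(|\xi|)\Delta+\frac12\xi\cdot\nabla$, and it starts in $\{|\xi|\leq\sqrt{2n}\}$. Therefore $|X_{t_*-\veps^2}|\leq2\sqrt n\,\veps$ with probability at least $c\veps^{2\lambda'}$.

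The process $\veps^{-1}X_{t_*+\veps^2s}$, $-1\leq s\leq2$, is a uniformly elliptic diffusion with smooth coefficients which do not depend on $\veps$. Its transition density from time $-1$ to times $s\in[1,2]$ is continuous and positive, so it is bounded below on compact sets. The Markov property completes the proof.
\end{proof}

We now let the first factor $y^1$ set the width of the neck. Take sequences with
\[
y_1\geq2,\qquad y_{k+1}\geq5y_k,\qquad1\geq\veps_k\downarrow0 .
\]
Let $\veps(\cdot)$ be a smooth nonincreasing function which equals $1$ on $(-\infty,y_1]$ and $\veps_k$ on $[2y_k,y_{k+1}]$, with $|(\ln\veps)'|\leq C|\ln\veps_k|$ on $[y_k,2y_k]$. Define
\begin{equation}\label{glue}
V(t,x,y)=V^{\veps(y^1)}(t,x).
\end{equation}
By (\ref{dV}),
\begin{equation}\label{dsig}
|\sigma_z|\leq C\ \text{ for }y^1\leq y_1,\qquad|\sigma_z|\leq C/\veps_k\ \text{ for }y^1\leq y_{k+1}.
\end{equation}

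\begin{prop}\label{prop:tail}
Suppose that $\theta<1$ and that
\begin{equation}\label{leak}
\veps_k^{-\theta}e^{-y_k^2/(8T)}\to0 .
\end{equation}
In the market given by (\ref{iso}) and (\ref{glue}), with $Z_0=0$, we have for all large $k$ and all $t\in\Tc^{\veps_k}$
\begin{equation}\label{tail}
\PP\big(|\hat\pi_t|\geq c\,\veps_k^{\theta-1}\big)\geq c\,\veps_k^{\theta'}e^{-64y_k^2/T}.
\end{equation}
\end{prop}

\begin{proof}
Write $\veps=\veps_k$.

1. In the strip $2y_k\leq y^1\leq4y_k$, the functions $u$ and $u^\veps$ solve the same equation (\ref{hjbiso}). There $|u_z|+|u_x^\veps|\leq C/\veps$, by (\ref{dV}), (\ref{dsig}) and Lemma \ref{lem:local}. For $\phi=e^{u^\veps-u}$ the quadratic term in $u_y$ cancels, and
\[
\phi_t+\frac V2\Delta_x\phi+\frac12\Delta_y\phi=\frac V2\Big(\frac{u_x+u_x^\veps}{1-a}-u_x+u_x^\veps\Big)\cdot\phi_x .
\]
Moreover $\phi(T,\cdot)=1$, and $c\leq\phi\leq C$ by (\ref{sup}). The $y$-component of the diffusion associated with this linear equation is a Brownian motion. So $|\phi-1|$ is at most a constant times the probability that this Brownian motion leaves the strip before $T$. This gives
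\[
|u-u^\veps|\leq Ce^{-y_k^2/(8T)}\qquad\text{for }|y^1-3y_k|\leq y_k/2 .
\]

2. Fix such a $y$ and $t\in\Tc^\veps$, with $k$ large. By step 1, (\ref{leak}) and point 1 of Lemma \ref{lem:hour}, the integral of $|u_x(t,\cdot,y)|$ along each radius of the ball $\{|x|\leq2r_+\veps\}$ is at least $c\veps^\theta$. Also $|u_x|\leq C/\veps$. Hence, for a small $c'>0$, the part of each radius where $|u_x|\geq c'\veps^{\theta-1}$ has length at least $c\veps^{1+\theta}$. In polar coordinates we find that this inequality holds on a subset of the ball of volume at least $c\veps^{n(1+\theta)}$.

3. Let $\PP^0$ be the measure obtained by removing the drift of $X$ through a Girsanov transformation of $B$. Its kernel is bounded, so $\PP(A)\geq c\,\PP^0(A)^2$ for every event $A$, by the Cauchy--Schwarz inequality. Under $\PP^0$ we have $dX=\sqrt V\,dB^0$, where $B^0$ and $Y=W$ are independent Brownian motions. The event
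\[
\{|Y^1_s-3y_k|\leq1\text{ for all }s\in[t_*/2,T]\}
\]
has probability at least $ce^{-32y_k^2/T}$.

Condition on a path of $Y$ in this event. Since $V\leq1$, we have $|X_{t_*/2}|^2\leq nt_*$ with conditional probability at least $1/2$. From time $t_*/2$ on, $X$ has the coefficient $V^\veps$. By step 2 and point 2 of Lemma \ref{lem:hour}, $|u_x(t,Z_t)|\geq c'\veps^{\theta-1}$ with conditional probability at least $c\veps^{2\lambda'+n\theta}$. Squaring the resulting bound for $\PP^0$, and using $\hat\pi=\frac12\mathbf 1-u_x/(1-a)$, we obtain (\ref{tail}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}, (a)$\Rightarrow$(b)]
Suppose that (b) fails. Then there are $\gamma>1$ and a sequence $(y_k)$ as above with $g(y_k)\geq y_k^\gamma$. Put $\veps_k=y_k^{-\gamma}$. By Lemma \ref{lem:eig}, choose a profile with $\gamma(1-\theta)>1$. Condition \ref{c2} holds by (\ref{dsig}), and (\ref{leak}) is clear.

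For any $\delta>0$ and $t\in\Tc^{\veps_k}$, (\ref{tail}) gives
\[
\E\big[e^{\delta|\sigma'\hat\pi_t|^2}\big]\geq c\,y_k^{-\gamma\theta'}\exp\big(c\,\delta\,y_k^{2\gamma(1-\theta)}-64y_k^2/T\big)\longrightarrow\infty .
\]
The intervals $\Tc^{\veps_k}$ have positive length, so no process equal a.e.\ to $\hat\pi$ satisfies (\ref{adm}). By Proposition \ref{prop:ver} there is no optimal control in $\Ac$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
1. Choose a profile with $\theta\leq1-\beta$. Take $V=V^\veps$ with $\veps=C/L$, so that $|\sigma_z|\leq L$ by (\ref{dV}). Point 1 of Lemma \ref{lem:hour} gives $\|u^\veps_x\|\geq c\veps^{\theta-1}\geq cL^\beta$. The coefficients are in $C_b^\infty$ and uniformly elliptic, so the hypotheses of \cite{AT} hold.

2. Take $y_k=5^k$, and define $\veps_k$ by $\veps_k^{p/2}=e^{-64y_k^2/T}$. Choose a profile with $\theta<p/1024$ and $(2+p)\theta+\theta'\leq p/4$. The first inequality gives (\ref{leak}), and the second implies $\theta<1$. By (\ref{tail}), for $t\in\Tc^{\veps_k}$,
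\[
\E|\hat\pi_t|^p\geq c\veps_k^{-p/4},\qquad\E|\hat\pi_t|^{2+p}\geq c\veps_k^{-2-p/4}.
\]
The interval $\Tc^{\veps_k}$ has length $\veps_k^2$, and both claims follow as $k\to\infty$.

3. Choose $b\geq2$ with $\gamma(1-4/b^2)>1$, and put $C_\gamma=5b$. Repeat the proof of (a)$\Rightarrow$(b) with $y_k=5^k$ and the profile from point 2 of Lemma \ref{lem:eig}.
\end{proof}

\appendix
\section{Appendix}\label{app}

We prove Proposition \ref{prop:lin}. The market is regular, $n=1$, and all constants depend only on $K$ and $T$. By approximation it suffices to treat data in $C_b^\infty$, for which all solutions below are in $C_b^\infty$.

With $c_0$ from (\ref{struct}), put
\[
\kappa=\frac{16K^2}{c_0},\qquad\Lc^0=\frac\kappa2\partial_x^2+\frac12\Delta_y+\mu_2\cdot\nabla_y,\qquad b=\Big(\frac{M-\kappa}2,\ \sigma_2'\Big).
\]
Then $\Lc\phi=\Lc^0\phi+b\cdot\nabla\phi_x$. Since $\partial_x$ commutes with $\Lc^0$,
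\[
\partial_x\Lc\phi=\Dc\phi_x,\qquad\text{where }\ \Dc w=\Lc^0w+\partial_x(b\cdot\nabla w).
\]
The operator $\Dc$ has the same principal part as $\Lc$ and no term of order zero, so it generates a diffusion. Denote the transition operators of $\Dc$ and $\Lc^0$ by $D_{t,s}$ and $R_{t,s}$. Then $\partial_xP_{t,s}f=D_{t,s}f_x$.

We first recall the local inequalities for $R=R_{t,s}$, cf.\ \cite{BGL}. With $\tau=s-t$,
\begin{gather}
|\nabla Rf|\leq e^{K\tau}R|\nabla f|,\label{R0}\\
c\tau|\nabla Rf|^2\leq R(f^2)-(Rf)^2\leq C\tau R|\nabla f|^2,\label{R1}\\
R(f\ln f)-Rf\ln Rf\leq C_1\tau R(|\nabla f|^2/f)\qquad(f>0).\label{R2}
\end{gather}
The first holds because the derivative of the stochastic flow has norm at most $e^{K\tau}$. For the others, put $f^r=R_{r,s}f$ and use
\[
R\,\Theta(f)-\Theta(Rf)=\frac12\int_t^sR_{t,r}\big[\Theta''(f^r)(\kappa|f^r_x|^2+|f^r_y|^2)\big]dr
\]
for $\Theta(f)=f^2$ and $\Theta(f)=f\ln f$, together with (\ref{R0}) and the Cauchy--Schwarz inequality.

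When an estimate is proved at one point, we shift $t$ and $x$ so that this point is $(0,z_0)$ with $z_0=(0,y_0)$. Let $\nu_t=R_{0,t}(z_0,\cdot)$. This measure is the product of $N(0,\kappa t)$ and the law of $Y_t$. For $F\in C_b^\infty$, Gaussian integration by parts in $x$ gives
\begin{equation}\label{flow}
\frac d{dt}\int F\,d\nu_t=\int(F_t+\Dc F)\,d\nu_t+\Rc(F),\qquad\Rc(F)=-\int\frac x{\kappa t}\,b\cdot\nabla F\,d\nu_t .
\end{equation}
The weight in $\Rc$ involves only the scalar $x$. This is why the constants below do not depend on $d$.

\begin{lemma}\label{lem:rem}
Let $F>0$ and $I=\int|\nabla F|^2F^{-1}d\nu_t$. Then
\begin{equation}\label{E1}
\Rc(F)\geq-\frac1{2t}\int F\,d\nu_t-\frac{c_0}8I .
\end{equation}
If $\int F\,d\nu_t=1$, then also
\begin{equation}\label{E2}
|\Rc(F)|\leq C_2\big(\sqrt{I/t}+I\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $b^0=(M/2,\sigma_2')$, so that $|b^0|\leq2K$. Integrating the term with $\kappa/2$ by parts, we get
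\[
\Rc(F)=-\int\frac x{\kappa t}\,b^0\cdot\nabla F\,d\nu_t+\int\Big(\frac{x^2}{2\kappa t^2}-\frac1{2t}\Big)F\,d\nu_t .
\]
The first integrand is at most $\frac{x^2}{2\kappa t^2}F+\frac{2K^2}\kappa|\nabla F|^2/F$ in absolute value. This proves (\ref{E1}).

For (\ref{E2}), let $S^2=\int(x/\kappa t)^2F\,d\nu_t$. Then
\[
S^2=\frac1{\kappa t}+\int\frac x{\kappa t}F_x\,d\nu_t\leq\frac1{\kappa t}+S\sqrt I,
\]
so $S\leq(\kappa t)^{-1/2}+\sqrt I$. Finally $|\Rc(F)|\leq\|b\|S\sqrt I$.
\end{proof}

\begin{lemma}\label{lem:harnack}
There are $p_0\in(0,1)$, $c$ and $C$ such that, for $f\in C_b^\infty$,
\begin{gather}
|D_{t,s}f-R_{t,s}f|\leq C\sqrt{s-t}\ \Lip(f),\label{H1}\\
D_{t,s}f\geq c\,\big(R_{t,s}(f^{p_0})\big)^{1/p_0}\qquad\text{if }f\geq0.\label{H2}
\end{gather}
\end{lemma}

\begin{proof}
We work at $(0,z_0)$ on an interval $[0,\tau]$, with $w(t)=D_{t,\tau}f$. For (\ref{H1}) put $\ell=\pm w$ and $\vartheta=0$. For (\ref{H2}) we may assume that $\inf f>0$, and we put $\ell=-\ln w$ and $\vartheta=1$. In both cases
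\[
\ell_t+\Dc\ell=\tfrac\vartheta2|\Sigma'\nabla\ell|^2 .
\]
Define
\[
\Phi(t,p)=\frac1p\ln\int e^{p\ell(t)}d\nu_t,\qquad F=e^{p(\ell-\Phi)},\qquad J=\int F|\nabla\ell|^2d\nu_t .
\]
The function $\Phi$ extends smoothly to $p=0$, with $\Phi(t,0)=\int\ell(t)\,d\nu_t$. In Lemma \ref{lem:rem} we have $I=p^2J$. By (\ref{R2}), and by (\ref{flow}) applied to $e^{p\ell}$,
\begin{gather}
0\leq\partial_p\Phi=p^{-2}\int F\ln F\,d\nu_t\leq C_1tJ,\label{dp}\\
\partial_t\Phi=\frac{p+\vartheta}2\int F|\Sigma'\nabla\ell|^2d\nu_t+\frac{\Rc(F)}p.\label{dt}
\end{gather}

1. For $p>0$, (\ref{dt}) and (\ref{E1}) give $\partial_t\Phi\geq\frac14c_0pJ-\frac1{2tp}$. Let $p_1>0$, $0<\tau_1\leq\tau$, and
\[
p(t)=p_1(\tau_1/t)^\omega,\qquad\omega=c_0/(4C_1).
\]
By (\ref{dp}), $\frac d{dt}\Phi(t,p(t))\geq-1/(2tp(t))$. Moreover $\Phi(t,p(t))\geq\Phi(t,0)$, which tends to $\ell(0,z_0)$ as $t\to0$. Integration over $(0,\tau_1)$ yields
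\begin{equation}\label{ultra}
\ell(0,z_0)\leq\Phi(\tau_1,p_1)+\frac1{2\omega p_1}.
\end{equation}

2. Let $\ell=\pm w$ and $\Lip(f)\leq1$. At time $\tau$ we have $J\leq1$, so (\ref{dp}) gives $\Phi(\tau,p_1)\leq\pm\int f\,d\nu_\tau+C_1\tau p_1$. Taking $\tau_1=\tau$ and $p_1=\tau^{-1/2}$ in (\ref{ultra}) proves (\ref{H1}).

3. Let $\ell=-\ln w$ and $p_0=\min\{1/2,\ c_0/(16C_2),\ c_0/(32C_1)\}$. For $0<|p|\leq p_0$, (\ref{dt}) and (\ref{E2}) give
\[
\partial_t\Phi\geq\frac{c_0}4J-C_2\big(\sqrt{J/t}+|p|J\big)\geq\frac{c_0}8J-\frac Ct .
\]
Let $p(t)$ decrease affinely from $p_0$ to $-p_0$ on $[\tau/2,\tau]$. By (\ref{dp}), $|p'|\partial_p\Phi\leq4p_0C_1J\leq c_0J/8$. Hence $\Phi(\tau/2,p_0)\leq\Phi(\tau,-p_0)+C$. Combining this with (\ref{ultra}) for $\tau_1=\tau/2$ and $p_1=p_0$, we obtain
\[
-\ln w(0,z_0)\leq-\frac1{p_0}\ln\int f^{p_0}d\nu_\tau+C,
\]
which is (\ref{H2}).
\end{proof}

\begin{lemma}\label{lem:holder}
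There is $\alpha=\alpha(K,T)\in(0,1)$ such that $[D_{t,s}f]_\alpha\leq C(s-t)^{-\alpha/2}\|f\|$ for $f\in C_b^\infty$.
\end{lemma}

\begin{proof}
Let $|z-z'|=r>0$ and $\tau=C_3r^2\leq T-t$. Write $D,R$ for the operators over $[t,t+\tau]$. By (\ref{R1}) we can fix $C_3$ so that $|Rf(z)-Rf(z')|\leq1/2$ whenever $0\leq f\leq1$. For such $f$, one of $R(1-f)(z)$ and $Rf(z')$ is at least $1/4$. Then (\ref{H2}) gives $D(1-f)(z)+Df(z')\geq c_1$ for some $c_1\in(0,1)$.

It follows that the positive and negative parts of the measure $D(z,\cdot)-D(z',\cdot)$ have mass at most $1-c_1$. By (\ref{H1}) and (\ref{R0}), the integral of a $1$-Lipschitz function against this measure is at most $C_4r$. By the Kantorovich--Rubinstein theorem, one part can be transported onto the other at a cost of at most $C_4r$. H\"older's inequality for this transport plan gives
\[
|Df(z)-Df(z')|\leq(1-c_1)^{1-\alpha}C_4^\alpha r^\alpha[f]_\alpha
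\]
for all $f\in C_b^\infty$. Fix $\alpha$ so small that $q=2^{\alpha/2}(1-c_1)^{1-\alpha}C_4^\alpha<1$.

Now let $w(t)=D_{t,s}f$ and $N=\sup_{t<s}(s-t)^{\alpha/2}[w(t)]_\alpha$, which is finite. The quotient $(s-t)^{\alpha/2}|w(t,z)-w(t,z')|/r^\alpha$ is at most $qN$ if $C_3r^2\leq(s-t)/2$, by the last inequality applied to $w(t+\tau)$. Otherwise it is at most $C\|f\|$. Hence $N\leq\max(qN,C\|f\|)$, and so $N\leq C\|f\|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
1. We first show that
\begin{equation}\label{key}
|\nabla P_{t,s}f-\nabla R_{t,s}f|\leq C\|f_x\| .
\end{equation}
Work at $(0,z_0)$ on $[0,\tau]$, with $\|f_x\|\leq1$ and $w(t)=D_{t,\tau}f_x$.

By inf-convolution, a function $\varphi$ with $[\varphi]_\alpha\leq1$ is within $r^{\alpha/2}$ of a function with Lipschitz constant $r^{(\alpha-1)/2}$. So (\ref{R1}) gives $\Var_{\nu_r}\varphi\leq Cr^\alpha$. Using Lemma \ref{lem:holder} for $r\leq\tau/2$, and $|w|\leq1$ for $r>\tau/2$, we get
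\[
\Var_{\nu_r}w(r)\leq C(r/\tau)^\alpha,\qquad0<r\leq\tau .
\]
Let $F=(w-\bar w)^2+\delta$, where $\bar w=\int w(r)\,d\nu_r$ and $\delta>0$. Then $F_t+\Dc F\geq c_0|\nabla w|^2$ and $|\nabla F|^2/F\leq4|\nabla w|^2$. Write $e(t)^2=\int|\nabla w(t)|^2d\nu_t$. By (\ref{flow}) and (\ref{E1}),
\[
\frac d{dt}\Big(\sqrt t\int F\,d\nu_t\Big)\geq\frac{c_0}2\sqrt t\,e(t)^2 .
\]
Integrate over $[r/2,r]$ and let $\delta\to0$. This gives $\int_{r/2}^re(t)^2dt\leq C(r/\tau)^\alpha$, and hence
\[
\int_{r/2}^rt^{-1/2}e(t)\,dt\leq C(r/\tau)^{\alpha/2}.
\]
Summing over $r=2^{-j}\tau$, we obtain $\int_0^\tau t^{-1/2}e(t)\,dt\leq C$.

Duhamel's formula reads
\[
P_{0,\tau}f-R_{0,\tau}f=\int_0^\tau R_{0,t}\big(b(t)\cdot\nabla w(t)\big)\,dt .
\]
By the left inequality in (\ref{R1}), the gradient of the integrand at $z_0$ is at most $Ct^{-1/2}e(t)$. This proves (\ref{key}). Together with (\ref{R0}), it gives $\Lip(P_{t,s}f)\leq C\,\Lip(f)$.

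2. Start two diffusions with generator $\Lc$ from $(x,y)$ and $(x',y)$ at time $t$. Drive them by the same $W$ and by independent copies of $B$, and merge them when they meet. Their factor components coincide. Before they meet, the difference of their price components is a real continuous martingale whose quadratic variation grows at rate at least $2/K$. The probability that it has not reached $0$ by time $s$ is at most $C|x-x'|/\sqrt{s-t}$. Hence
\[
\|\partial_xP_{t,s}f\|\leq C(s-t)^{-1/2}\|f\| .
\]
Finally let $t'=(t+s)/2$, and apply (\ref{key}) and (\ref{R1}) on $[t,t']$ to the function $P_{t',s}f$. This gives $\Lip(P_{t,s}f)\leq C(s-t)^{-1/2}\|f\|$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AT} Y. Aktar and E. Taflin, A remark on smooth solutions to a stochastic control problem with a power terminal cost function and stochastic volatilities, arXiv:1405.3566 (2014).
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
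\bibitem{Bre} L. Breiman, First exit times from a square root boundary, \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol. II, Part 2, 1967.
\bibitem{Davies} E. B. Davies, Explicit constants for Gaussian upper bounds on heat kernels, \emph{Amer. J. Math.} 109 (1987).
\bibitem{Gross} L. Gross, Logarithmic Sobolev inequalities, \emph{Amer. J. Math.} 97 (1975).
\bibitem{HIM} Y. Hu, P. Imkeller and M. M\"uller, Utility maximization in incomplete markets, \emph{Ann. Appl. Probab.} 15 (2005).
\bibitem{Kaz} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.
\bibitem{Kru} S. N. Kruzhkov, Nonlinear parabolic equations in two independent variables, \emph{Trans. Moscow Math. Soc.} 16 (1967).
\bibitem{KS} N. V. Krylov and M. V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, \emph{Math. USSR Izv.} 16 (1981).
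\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
\bibitem{LU} O. A. Ladyzhenskaya and N. N. Ural'tseva, A survey of results on the solubility of boundary-value problems for second-order uniformly elliptic and parabolic quasi-linear equations having unbounded singularities, \emph{Russian Math. Surveys} 41:5 (1986).
\bibitem{McN} J. M. McNamara, A regularity condition on the transition probability measure of a diffusion process, \emph{Stochastics} 15 (1985).
\bibitem{Merton} R. C. Merton, Optimum consumption and portfolio rules in a continuous-time model, \emph{J. Econom. Theory} 3 (1971).
\bibitem{Pham} H. Pham, Smooth solutions to optimal investment models with stochastic volatilities and portfolio constraints, \emph{Appl. Math. Optim.} 46 (2002).
\bibitem{Saf} M. V. Safonov, Unimprovability of estimates of H\"older constants for solutions of linear elliptic equations with measurable coefficients, \emph{Math. USSR Sb.} 60 (1988).
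\bibitem{Sil} L. Silvestre, Singular solutions to parabolic equations in nondivergence form, \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) 23 (2022).
\bibitem{Zar} T. Zariphopoulou, A solution approach to valuation with unhedgeable risks, \emph{Finance Stoch.} 5 (2001).
\bibitem{Zaw} D. Zawisza, On the parabolic equation for portfolio problems, arXiv:2003.13317 (2020).
\end{thebibliography}

\end{document}
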